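\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Log-concavity of Dirichlet Mixtures\\ with Log-concave Product Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mu proved that a continuous log-concave mixture of the distributions $Beta(M-s+1,s+1)$, $0<s<M$, has a log-concave density. We extend this to every dimension. A mixture of Dirichlet distributions whose parameters are at least one and have a fixed sum is log-concave whenever the mixing density is a product of log-concave functions of the individual parameters. Joint log-concavity of the mixing density is not sufficient once there are three parameters. For Beta mixtures over a grid $s=0,h,2h,\dots,M$, we show that log-concave weights always give a log-concave density if and only if $h\leq1$.
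\end{abstract}

\section{Introduction}

We call a function $f\geq0$ on a convex set \emph{log-concave} when $\log f$ is concave, with $\log0=-\infty$. We call a non-negative sequence log-concave when it has no internal zeros and satisfies $a_{k}^{2}\geq a_{k-1}a_{k+1}$. If a positive power of $f$ is concave, then $f$ is log-concave. Pr\'ekopa's theorem \cite{prekopa} says that $\int F(x,s)\,ds$ is log-concave in $x$ when $F$ is log-concave in $(x,s)$. In particular convolution preserves log-concavity, and it does so for sequences too \cite{hoggar}.

Pr\'ekopa's theorem handles mixtures of families that are jointly log-concave in the argument and the parameter; see also Lynch \cite{lynch}. The Beta family lacks this property. Nevertheless, Mu \cite{mu} proves that
\[
\int_{0}^{M}\alpha(s)\frac{\Gamma(M+1)}{\Gamma(s+1)\Gamma(M-s+1)}(1-x)^{s}x^{M-s}\,ds
\]
is log-concave on $(0,1)$ for $M>1$ and log-concave $\alpha$. His argument shows that its $M$-th root is concave. The corresponding sum over integers is a Bernstein polynomial, treated by Goodman \cite{goodman}, by Mu, and through the likelihood ratio order by Bad\'ia et al.~\cite{badia}.

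For integer exponents, the multivariate question belongs to the theory of log-concave polynomials \cite{gurvits,alov,bh}; see Chen and Wang \cite{cw} for recent developments. Br\"and\'en and Huh \cite{bh} show that a homogeneous polynomial $\sum_{s}\alpha(s)\prod_{i}x_{i}^{s_{i}}/s_{i}!$ is log-concave when $\log\alpha$ is M-concave, a condition satisfied by products of log-concave sequences. That theory works by differentiating down to quadratics with non-negative coefficients. It does not cover real exponents, since the second derivative of $x^{s}$ is negative for $0<s<1$. We know of no earlier multivariate version of Mu's continuous theorem.

Let $n\geq2$ and $M>0$. Write $|s|=s_{1}+\dots+s_{n}$ and $\Delta_{M}=\{s\in[0,\infty)^{n}:|s|=M\}$, with the measure $ds=ds_{1}\cdots ds_{n-1}$. By \emph{the simplex} we mean $\Delta_{1}\cap(0,\infty)^{n}$. Put
\begin{equation}\label{eq:f}
f_{\alpha}(x)=\int_{\Delta_{M}}\alpha(s)\binom{M}{s}x^{s}\,ds,\qquad\binom{M}{s}=\frac{\Gamma(M+1)}{\prod_{i}\Gamma(s_{i}+1)},\qquad x^{s}=\prod_{i}x_{i}^{s_{i}}.
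\end{equation}
Our main result is the following. Mu's theorem is the case $n=2$.

\begin{theorem}
Let $\alpha(s)=\alpha_{1}(s_{1})\cdots\alpha_{n}(s_{n})$, where each $\alpha_{i}$ is log-concave on $[0,M]$. Then $f_{\alpha}^{1/M}$ is concave on $(0,\infty)^{n}$. In particular, $f_{\alpha}$ is log-concave.
\end{theorem}

The second theorem concerns grids of mesh $h$. The case $h=1$ is the known one. For $n=2$ the theorem determines exactly which meshes work.

\begin{theorem}
Let $h>0$, let $M$ be a positive integer multiple of $h$, and let $\alpha_{1},\dots,\alpha_{n}$ be log-concave sequences indexed by $0,h,\dots,M$. Define
\[
g(x)=\sum_{s\in\Delta_{M}\cap h\mathbb{Z}^{n}}\alpha_{1}(s_{1})\cdots\alpha_{n}(s_{n})\binom{M}{s}x^{s}.
\]
\begin{enumerate}
\item[(a)] If $1/h$ is an integer, or if $n=2$ and $h\leq1$, then $g^{1/M}$ is concave on $(0,\infty)^{n}$.
\item[(b)] If $h>1$, the sequences can be chosen so that $g$ is not log-concave on the simplex.
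\end{enumerate}
\end{theorem}

One might expect Theorem 1 to hold for all jointly log-concave $\alpha$. The third theorem shows that it does not, and finds the best dimension-free power of $x_{1}\cdots x_{n}$ that repairs it.

\begin{theorem}
\begin{enumerate}
\item[(a)] Let $v\in\mathbb{R}^{n}$ have at least three distinct entries. For every sufficiently large $M$ there is an interval $I$ such that, for $\alpha(s)=\mathbf{1}_{I}(v\cdot s)$, the function $f_{\alpha}$ is not log-concave on the simplex.
\item[(b)] The function $(x_{1}\cdots x_{n})^{c}f_{\alpha}(x)$ is log-concave on the simplex for all $n$, all $M$ and all log-concave $\alpha$ on $\Delta_{M}$ if and only if $c\geq6/\pi^{2}$.
\end{enumerate}
\end{theorem}

In terms of distributions, Theorem 1 gives:

\begin{cor}
A mixture of the distributions $Dirichlet(s_{1}+1,\dots,s_{n}+1)$, $s\in\Delta_{M}$, with mixing density as in Theorem 1, has a density whose $M$-th root is concave.

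Likewise, let $s$ have density $\alpha_{0}(|s|)\alpha_{1}(s_{1})\cdots\alpha_{n}(s_{n})$ on $[0,\infty)^{n}$, with $\alpha_{0},\dots,\alpha_{n}$ log-concave. Given $s$, let $Y_{1},\dots,Y_{n}$ be independent with $Y_{i}\sim Gamma(s_{i}+1,1)$. Then $Y$ has a log-concave density.
\end{cor}

For $n=3$, Theorems 1 and 3(a) settle which linear forms may appear in a product of log-concave weights, if the conclusion is to hold for all $M$. They are the forms that depend on a single coordinate on $\Delta_{M}$. For $n\geq4$ we do not decide whether factors such as a log-concave function of $s_{1}+s_{2}$ may be added. We also leave open general M-concave weights, and the meshes $h<1$ with $1/h$ not an integer when $n\geq3$.

\section{Proof of the Theorems}

Theorem 1 amounts to a covariance bound for the parameter $s$ under the probability density proportional to the integrand of \eqref{eq:f}. We obtain it by comparing this law, entry by entry, with the same law on $\Delta_{M-1}$. A maximum principle then turns the entrywise comparison into a matrix inequality.

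We begin with four lemmata. The first is a standard property of the likelihood ratio order.

\begin{lemma}
Let $a,b$ be probability densities on an interval, or on a finite subset of $\mathbb{R}$. Suppose $a/b$ is non-decreasing on $\{a+b>0\}$, with value $+\infty$ where $b=0$. Then $\int\Phi a\geq\int\Phi b$ for every bounded non-decreasing $\Phi$.
\end{lemma}

\begin{proof}
The set $\{a<b\}$ lies to the left of the set $\{a>b\}$. So there is a constant $c$ with $(\Phi-c)(a-b)\geq0$ everywhere. Integrate this inequality.
\end{proof}

For the second lemma, let $\alpha_{1},\dots,\alpha_{n}$ be positive, continuous and log-concave on $[0,M]$, and fix $x\in(0,\infty)^{n}$. Set
\[
p_{i}(t)=\frac{\alpha_{i}(t)x_{i}^{t}}{\Gamma(t+1)}\quad\text{for }0\leq t\leq M,
\]
and $p_{i}=0$ elsewhere. These functions are log-concave because $\Gamma$ is log-convex. For $0<m\leq M$, let $E_{m}$ denote expectation for a random vector $S$ with density proportional to $\prod_{i}p_{i}(s_{i})$ on $\Delta_{m}$.

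\begin{lemma}
If $M>1$ and $i\neq j$, then
\[
E_{M}[S_{i}S_{j}]\geq E_{M}[S_{i}]\cdot E_{M-1}[S_{j}].
\]
The same holds for positive log-concave sequences on the grid of Theorem 2, provided $1/h$ is an integer.
\end{lemma}

\begin{proof}
Let $R=\sum_{k\neq i}S_{k}$. The conditional law of $(S_{k})_{k\neq i}$ given $R=r$ does not depend on $m$. Let $\Phi(r)$ be the mean of $S_{j}$ under this law.

We first check that $\Phi$ is non-decreasing, which is a case of Efron's theorem \cite{efron}. If $n=2$, then $\Phi(r)=r$. Otherwise let $W$ be the convolution of the $p_{k}$ with $k\neq i,j$. It is log-concave, positive on $(0,M)$, and zero on the negative axis. The conditional density of $S_{j}$ is proportional to $p_{j}(t)W(r-t)$. For $0<r<r'<M$, the ratio $W(r'-t)/W(r-t)$ is non-decreasing for $0<t<r$ by log-concavity, and is infinite for $r<t<r'$. Lemma 1 gives $\Phi(r')\geq\Phi(r)$.

Now let $Z$ be the convolution of the $p_{k}$ with $k\neq i$. Since $S_{i}=m-R$ on $\Delta_{m}$, conditioning on $R$ gives
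\[
\frac{E_{M}[S_{i}S_{j}]}{E_{M}[S_{i}]}=\int_{0}^{M}\Phi(r)a(r)\,dr,\qquad E_{M-1}[S_{j}]=\int_{0}^{M}\Phi(r)b(r)\,dr,
\]
where $a$ and $b$ are the probability densities
\[
a(r)\propto(M-r)p_{i}(M-r)Z(r),\qquad b(r)\propto p_{i}(M-1-r)Z(r).
\]
For $r\leq M-1$ put $t=M-1-r$. As $\Gamma(t+2)=(t+1)\Gamma(t+1)$, the ratio $a(r)/b(r)$ is a constant multiple of
\begin{equation}\label{eq:ratio}
\frac{(t+1)p_{i}(t+1)}{p_{i}(t)}=x_{i}\frac{\alpha_{i}(t+1)}{\alpha_{i}(t)}.
\end{equation}
This is non-increasing in $t$, hence non-decreasing in $r$. For $M-1<r<M$ the ratio $a(r)/b(r)$ is infinite. A second use of Lemma 1 proves the inequality.

On the grid, read integrals as sums and include the endpoints $r=0$, $t=0$, $t=r$ and $t=r'$ in the respective ranges. Since $1/h$ is an integer, $M-1$ and $t+1$ are grid points, and the argument is unchanged.
\end{proof}

The third lemma is linear algebra. Dividing the rows of a Hessian by the entries of the gradient is customary for log-concave polynomials \cite{alov}. The eigenvalue bound is the oscillation argument behind Dobrushin's ergodic coefficient \cite{dobrushin}.

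\begin{lemma}
Let $H$ be a real symmetric $n\times n$ matrix and let $\mu,\nu\in(0,\infty)^{n}$. Suppose that
\[
H_{ij}\geq\mu_{i}\nu_{j}\ \text{ for }i\neq j,\qquad\sum_{j}H_{ij}=\mu_{i}|\nu|\ \text{ for all }i.
\]
Then $u^{T}Hu\leq\frac{|\nu|}{|\mu|}(\mu\cdot u)^{2}$ for all $u\in\mathbb{R}^{n}$.
\end{lemma}

\begin{proof}
The matrix $P_{ij}=H_{ij}/\mu_{i}$ is self-adjoint for the inner product $\sum_{i}\mu_{i}u_{i}w_{i}$, and $P\mathbf{1}=|\nu|\mathbf{1}$. So the hyperplane $\{u:\mu\cdot u=0\}$ has an orthogonal basis of eigenvectors of $P$. Let $u$ be one of them, with eigenvalue $\lambda$. Since $\sum_{j}(P_{ij}-\nu_{j})=0$, for every $i$ we have
\[
\lambda u_{i}-\nu\cdot u=\sum_{j\neq i}(P_{ij}-\nu_{j})(u_{j}-u_{i}).
\]
The coefficients $P_{ij}-\nu_{j}$ on the right are non-negative. Choosing $i$ to maximize $u_{i}$, and then to minimize it, we get
\[
\lambda\max_{i}u_{i}\leq\nu\cdot u\leq\lambda\min_{i}u_{i}.
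\]
As $u$ is not constant, $\lambda\leq0$. Thus $u^{T}Hu\leq0$ on the whole hyperplane. Write a general vector as $u=c\mathbf{1}+u'$ with $c=\mu\cdot u/|\mu|$ and $\mu\cdot u'=0$. Then $u^{T}Hu=c^{2}|\mu||\nu|+u'^{T}Hu'\leq c^{2}|\mu||\nu|$.
\end{proof}

The last lemma is the Poisson limit for real exponents. It is needed only for Theorem 3 and the Corollary. Put $\phi_{y}(t)=e^{-y}y^{t}/\Gamma(t+1)$ for $y>0$ and $t\geq0$.

\begin{lemma}
Let $y\in(0,\infty)^{k}$, $t\in[0,\infty)^{k}$ and $M>\max\{1,|y|\}$. Define $B_{M}(y,t)=\binom{M}{s}x^{s}$ with $s=(t,M-|t|)$ and $x=(y/M,1-|y|/M)$ if $|t|\leq M$, and $B_{M}(y,t)=0$ otherwise. Then
\[
B_{M}(y,t)\leq\prod_{i=1}^{k}\frac{(2y_{i})^{t_{i}}}{\Gamma(t_{i}+1)},\qquad\lim_{M\to\infty}B_{M}(y,t)=\prod_{i=1}^{k}\phi_{y_{i}}(t_{i}).
\]
\end{lemma}

\begin{proof}
For $|t|\leq M$,
\[
B_{M}(y,t)=\frac{\Gamma(M+1)}{M^{|t|}\Gamma(M+1-|t|)}\Big(1-\frac{|y|}{M}\Big)^{M-|t|}\prod_{i}\frac{y_{i}^{t_{i}}}{\Gamma(t_{i}+1)}.
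\]
The first factor tends to $1$. It is at most $(1+1/M)^{|t|}\leq2^{|t|}$, because $(\log\Gamma)'(r)\leq\log r$. The second factor is at most $1$ and tends to $e^{-|y|}$.
\end{proof}

\noindent\textbf{Proof of Theorem 1:} We may assume that no $\alpha_{i}$ vanishes identically. Each $\alpha_{i}$ is bounded and has at most two discontinuities. The functions $t\mapsto\sup_{r}\alpha_{i}(r)e^{-k|t-r|}$ are positive, continuous, log-concave and uniformly bounded. As $k\to\infty$ they converge to $\alpha_{i}$ at its points of continuity, so the corresponding mixtures converge pointwise to $f_{\alpha}$. Concavity passes to the limit. Hence we may assume that each $\alpha_{i}$ is positive and continuous.

Write $f=f_{\alpha}$, fix $x$, and let $\mu=E_{M}[S]$. Differentiating under the integral gives
\[
\frac{x_{i}\partial_{i}f}{f}=\mu_{i},\qquad H_{ij}:=\frac{x_{i}x_{j}\partial_{i}\partial_{j}f}{f}=E_{M}[S_{i}S_{j}]-\delta_{ij}\mu_{i}.
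\]
Therefore
\[
x_{i}x_{j}\partial_{i}\partial_{j}\big(f^{1/M}\big)=\frac{f^{1/M}}{M}\Big(H_{ij}-\frac{M-1}{M}\mu_{i}\mu_{j}\Big).
\]
So $f^{1/M}$ is concave if and only if, at every $x$,
\begin{equation}\label{eq:goal}
u^{T}Hu\leq\frac{M-1}{M}(\mu\cdot u)^{2}\quad\text{for all }u\in\mathbb{R}^{n}.
\end{equation}
In the positive semidefinite order, \eqref{eq:goal} reads
\begin{equation}\label{eq:cov}
\Cov(S)\preceq\diag(\mu)-\frac{\mu\mu^{T}}{M}.
\end{equation}

Suppose $M\leq1$. The Cauchy--Schwarz inequality gives $\sum_{i}u_{i}^{2}S_{i}\geq(u\cdot S)^{2}/M$, and so
\[
u^{T}Hu\leq\frac{M-1}{M}E_{M}[(u\cdot S)^{2}]\leq\frac{M-1}{M}(\mu\cdot u)^{2}.
\]
This uses no property of the weights.

Suppose $M>1$, and let $\nu=E_{M-1}[S]$. Then $|\mu|=M$ and $|\nu|=M-1$. Since $|S|=M$ under $E_{M}$, we have $\sum_{j}H_{ij}=(M-1)\mu_{i}$. Lemma 2 says that $H_{ij}\geq\mu_{i}\nu_{j}$ for $i\neq j$. Lemma 3 now gives \eqref{eq:goal}.\qed

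\medskip
The exponent $1/M$ cannot be increased. Indeed, take $\alpha_{1}=1$ and $\alpha_{i}=\varepsilon^{-1}\mathbf{1}_{[0,\varepsilon]}$ for $i\geq2$. Then $f_{\alpha}(x)\to x_{1}^{M}$ as $\varepsilon\to0$.

For $n=2$ the proof also weakens Mu's hypothesis. There $\Phi(r)=r$, and only the monotonicity of \eqref{eq:ratio} is used. His log-concave weight may therefore be multiplied by any positive continuous function of period one.

\medskip
\noindent\textbf{Proof of Theorem 2:} (a) Assume that $g$ is not identically zero. Let $S$ have probabilities proportional to the terms of $g(x)$. The computation leading to \eqref{eq:goal} and \eqref{eq:cov} applies to $g$, and so does the argument for $M\leq1$. Assume then that $M>1$.

Let $1/h$ be an integer. Extend each $\alpha_{i}$ beyond its support by geometric tails of ratio $\varepsilon$. For small $\varepsilon$ the new sequences are positive and log-concave, so Lemmata 2 and 3 give \eqref{eq:goal} as before. Now let $\varepsilon\to0$.

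Next let $n=2$ and $0<h<1$. A unit shift need not preserve the grid, so Lemma 2 is unavailable. In this case \eqref{eq:cov} is the single inequality
\begin{equation}\label{eq:var}
\Var(S_{1})\leq\frac{\mu_{1}(M-\mu_{1})}{M}.
\end{equation}
We first prove it for the function $g_{0}$ with weights $\alpha_{1}=\alpha_{2}=1$. The generalized binomial theorem of Hara and Hino \cite[Theorem 1.3]{hh} states that, for $0<h<2$, $M/h$ a positive integer and $0<\lambda\leq1$,
\begin{multline*}
h\,g_{0}(\lambda,1)=(1+\lambda)^{M}-\frac{h\lambda^{h}\sin h\pi}{\pi}\int_{0}^{1}t^{h-1}(1-t)^{M}\\
\times\Big\{\frac{1}{|t^{h}-\lambda^{h}e^{-\mathrm{i}h\pi}|^{2}}+\frac{\lambda^{M}}{|e^{-\mathrm{i}h\pi}-(\lambda t)^{h}|^{2}}\Big\}\,dt.
\end{multline*}
Substitute $t=\lambda r$ in the first term of the integral and $t=r/\lambda$ in the second. By homogeneity and symmetry we obtain, for all $x_{1},x_{2}>0$,
\[
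h\,g_{0}(x)=(x_{1}+x_{2})^{M}-\frac{h\sin h\pi}{\pi}\int_{0}^{\infty}\frac{(x_{2}-rx_{1})_{+}^{M}+(x_{1}-rx_{2})_{+}^{M}}{|r^{h}-e^{-\mathrm{i}h\pi}|^{2}}\,r^{h-1}\,dr.
\]
The integral is convex in $x$ because $M>1$, and $\sin h\pi>0$. So $g_{0}$ is concave on the segment $x_{1}+x_{2}=1$, and hence so is $g_{0}^{1/M}$. Being homogeneous of degree one, $g_{0}^{1/M}$ is concave on the whole quadrant. Thus \eqref{eq:var} holds for constant weights at every $x$.

For general weights we use the comparison by relative log-concavity due to Whitt \cite{whitt}. Let $p$ be the law of $S_{1}$. We may assume $0<\mu_{1}<M$, since otherwise $S_{1}$ is constant. With constant weights, the mean of $S_{1}$ at the point $(\lambda,1)$ moves continuously from $0$ to $M$ as $\lambda$ goes from $0$ to $\infty$. Choose $\lambda$ so that this mean is $\mu_{1}$, and call the resulting law $q$. The sequence $p/q$ is log-concave. So either $p=q$, or $\{p>q\}$ consists of the grid points in an interval $[a,b]$. In the latter case
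\[
(t-a)(t-b)\big(p(t)-q(t)\big)\leq0\quad\text{at every grid point }t.
\]
Sum over $t$. Since $p$ and $q$ have the same mean, the variance of $p$ is at most that of $q$. This proves \eqref{eq:var}.

(b) Take $\alpha_{n}=1$ and $\alpha_{i}=\mathbf{1}_{\{0\}}$ for $1<i<n$. For any $K>0$ we can choose $\alpha_{1}$ supported on $\{0,h\}$ so that $g(x)=x_{n}^{M}+(Kx_{1})^{h}x_{n}^{M-h}$. Suppose all these functions were log-concave on the simplex. By continuity they would be log-concave on the edge $x_{1}+x_{n}=1$. Setting $x_{1}=z/K$ and letting $K\to\infty$, we would find that $\log(1+z^{h})$ is concave for $z>0$. But for $h>1$ this function is strictly increasing and has derivative zero at the origin, a contradiction.\qed

\medskip
\noindent\textbf{Proof of Theorem 3:} (a) Relabel so that $v_{1}<v_{n}<v_{2}$. Adding a constant to all entries of $v$, or rescaling $v$, does not change the family of weights $\mathbf{1}_{I}(v\cdot s)$ on $\Delta_{M}$. We may therefore assume $v_{1}=-1$, $v_{n}=0$ and $v_{2}>0$. Let $\sigma$ be the measure $dt_{2}\cdots dt_{n-1}$ on the cone
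\[
\{t\in[0,\infty)^{n-1}:t_{1}=v_{2}t_{2}+\dots+v_{n-1}t_{n-1}\}.
\]
Since $v_{2}>0$, this cone contains a point $w$ with all coordinates positive.

Suppose there are arbitrarily large $M$ for which every interval $I$ gives a log-concave $f_{\alpha}$. For such an $M$, take $I=[0,\varepsilon]$, divide by $\varepsilon$, and let $\varepsilon\to0$. This shows that $\int B_{M}(zw,t)\,d\sigma(t)$ is log-concave for $0<z<M/|w|$. By Lemma 4 and dominated convergence,
\[
J(z)=\int\prod_{i=1}^{n-1}\phi_{zw_{i}}(t_{i})\,d\sigma(t)
\]
is log-concave on $(0,\infty)$.

We now estimate $J$. Stirling's inequality gives $\phi_{y}(t)\leq\phi_{t}(t)\leq(2\pi t)^{-1/2}$ for $t>0$. Also $\phi_{y}\to0$ uniformly on bounded sets as $y\to\infty$. Hence $\max\phi_{y}\to0$. Since $\phi_{y}$ is unimodal and its values at the integers sum to one, $\int_{0}^{\infty}\phi_{y}\leq1+\max\phi_{y}$. Bounding the first factor in $J$ by its maximum and integrating the others, we get $J(z)\to0$ as $z\to\infty$.

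On the other hand, Stirling's formula gives $\phi_{y}(t)\sim(2\pi y)^{-1/2}$ as $y\to\infty$, uniformly for bounded $t-y$. Restrict the integral to $|t_{i}-zw_{i}|\leq1$ for $2\leq i\leq n-1$. There $t_{1}-zw_{1}$ is bounded as well. So $J(z)\geq Cz^{-(n-1)/2}$ for some $C>0$ and all large $z$. But a positive log-concave function that tends to zero decays at least exponentially. This contradiction proves (a).

(b) Let $\psi=(\log\Gamma)'$, so that $\psi'(y)=\sum_{k\geq0}(y+k)^{-2}$ and $\psi'(1)=\pi^{2}/6$. We use the known inequality $\delta:=(\psi')^{2}+\psi''>0$ (see \cite{aw}). It holds because $\delta$ vanishes at infinity and
\[
\delta(y)-\delta(y+1)=\frac{2}{y^{2}}\Big(\psi'(y)-\frac{1}{2y^{2}}-\frac{1}{y}\Big)>0,
\]
the last step being the trapezoid rule for $\int_{y}^{\infty}r^{-2}\,dr$. Thus $1/\psi'$ has derivative less than one, and
\[
\frac{1}{\psi'(t+1)}\leq t+\frac{6}{\pi^{2}}\quad\text{for }t\geq0.
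\]
Let $c\geq6/\pi^{2}$. The Hessian of $(t+c)\log y-\log\Gamma(t+1)$ in $(t,y)$ has negative diagonal entries and determinant $((t+c)\psi'(t+1)-1)/y^{2}\geq0$. So $(x_{1}\cdots x_{n})^{c}\alpha(s)\binom{M}{s}x^{s}$ is jointly log-concave, and Pr\'ekopa's theorem proves sufficiency.

Conversely, suppose that $c$ has the stated property. Take $n=k+1$, and let $\alpha$ be $\varepsilon^{1-k}$ times the indicator of the convex set $\{s:0\leq s_{i}-s_{1}\leq\varepsilon\text{ for }2\leq i\leq k\}$. Evaluate $M^{kc}(x_{1}\cdots x_{n})^{c}f_{\alpha}(x)$ at $x=(z/M,\dots,z/M,1-kz/M)$. Let $\varepsilon\to0$ and then $M\to\infty$. By Lemma 4, the function $z^{kc}\int_{0}^{\infty}\phi_{z}(t)^{k}\,dt$ is log-concave in $z>0$. Taking $k$-th roots and letting $k\to\infty$, we see that
\[
L(z)=c\log z+\max_{t\geq0}\log\phi_{z}(t)
\]
is concave. For $z>e^{\psi(1)}$ the maximum is attained at the point $t=t(z)>0$ with $\psi(t+1)=\log z$. Hence $L'(z)=(c+t)/z-1$ and
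\[
0\geq z^{2}L''(z)=\frac{1}{\psi'(t+1)}-t-c.
\]
Letting $z\downarrow e^{\psi(1)}$, so that $t\downarrow0$, gives $c\geq6/\pi^{2}$.\qed

\medskip
\noindent\textbf{Proof of the Corollary:} The density of $Dirichlet(s_{1}+1,\dots,s_{n}+1)$ at $x$ is $\frac{\Gamma(M+n)}{\Gamma(M+1)}\binom{M}{s}x^{s}$. The mixture density is therefore a constant multiple of $f_{\alpha}$, and Theorem 1 applies.

For the second statement, use Theorem 1 with $n+1$ coordinates and $\alpha_{n+1}(t)=\alpha_{0}(M-t)$. It shows that
\[
\int_{[0,\infty)^{n}}\alpha_{0}(|s|)\prod_{i=1}^{n}\alpha_{i}(s_{i})\,B_{M}(y,s)\,ds_{1}\cdots ds_{n}
\]
is log-concave on $\{y\in(0,\infty)^{n}:|y|<M\}$. As a function of $y_{i}$, $\phi_{y_{i}}(s_{i})$ is the $Gamma(s_{i}+1,1)$ density. So by Lemma 4 the integral converges to the density of $Y$ as $M\to\infty$.\qed

\section{Applications}

Consider consumers or voters who divide one unit of attention among $n$ goods or issues. Suppose that within each subpopulation the vector of shares is $Dirichlet(s_{1}+1,\dots,s_{n}+1)$, and that $s$ varies across subpopulations as in Theorem 1. For example, $s$ may be uniform on $\Delta_{M}$ subject to bounds $a_{i}\leq s_{i}\leq b_{i}$. Caplin and Nalebuff \cite{cn} show that if a density on a convex subset of $\mathbb{R}^{d}$ has a concave $\rho$-th power, $\rho>0$, then every half-space containing its mean has mass at least $(m/(m+1))^{m}$, where $m=d+1/\rho$. By the Corollary this applies to the pooled population with $m=M+n-1$. Thus, when utilities are linear in the shares, no alternative is strictly preferred to the mean voter's favorite by more than a fraction
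\[
1-\Big(\frac{M+n-1}{M+n}\Big)^{M+n-1}
\]
of the population.

In reliability theory, the vector $Y$ of the Corollary models component lifetimes with uncertain and possibly dependent shape parameters. By Pr\'ekopa's theorem, $P(Y_{1}>y_{1},\dots,Y_{n}>y_{n})$ is log-concave in $y$, and $Y_{1}+\dots+Y_{n}$ has a log-concave density. So the series system, with lifetime $\min_{i}Y_{i}$, and the standby system, with lifetime $\sum_{i}Y_{i}$, both have increasing failure rate.

\end{document}
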